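# Which signal is better for a mean–variance pension fund? Signed garblings and the limits of dynamic trading

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Two signals about a hidden Markov state are compared through the efficient frontiers they produce.
- With short selling, one signal is at least as good in every market exactly when a linear matrix inequality is feasible.
- With two hidden states, one asset and one period decide the ranking.
- With a large but fixed number of hidden states, no fixed number of assets decides it, however long the horizon.

**Keywords:** Imperfect information; Hidden Markov model; Defined contribution pension fund; Comparison of experiments; Dynamic spanning

**Abstract.** This paper asks when one finite-valued signal about a hidden market state gives a defined contribution pension fund a better multi-period mean–variance frontier than another. Signals are conditionally independent over time and do not move returns. With short selling, a signal is at least as good in every market if and only if it can be turned into the other by a signed kernel that preserves means and does not increase variances. Our main theorem shows that dynamic trading cannot replace assets in this comparison. There are absolute constants $n_0$ and $\kappa$ such that, for every $n\ge n_0$ and every $L$, two signals about $n$ hidden states have the following property. The first is at least as good in every market with $L$ assets besides a reference asset, for all horizons and salary processes. The second is strictly better in a one-period market with $\kappa L$ such assets. The constant $n_0$ is very large. With two hidden states no such reversal occurs. With three, it occurs when the comparison is confined to one period. Without short selling, the ranking over all markets is Blackwell's order.

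## 1. Introduction

The member of a defined contribution (DC) pension fund bears investment risk for several decades. Returns and salary depend on economic conditions that nobody observes directly. The manager relies on indicators of these conditions and has to decide which ones are worth following.

The multi-period mean–variance problem was solved by Li and Ng (2000), and by Çakmak and Özekici (2006) for observable regimes. Elliott et al. (2010) and Çanakoğlu and Özekici (2011) studied portfolio choice with hidden regimes. Zhang et al. (2018) brought the hidden Markov model to the DC problem, describing the manager's signal by an information matrix. They compared this signal numerically with complete information and concluded that more information improves the frontier. A manager, however, chooses between two imperfect signals. What "more information" means then, and whether the answer depends on the assets available, was left open.

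The classical criterion is that of Blackwell (1953): a signal is preferred in every decision problem exactly when the other is a garbling of it. A weaker relation is the less noisy order of Körner and Marton (1977), which Makur and Polyanskiy (2018) characterized by $\chi^2$ divergences. Hirche et al. (2022) studied versions of it with a quantum reference system. Hirche (2026, Theorem 3.2) showed that a complete $\chi^2$ comparison of quantum channels is equivalent to the existence of a variance-dominating signed lift, a notion taken there from earlier work. Related orders for linear experiments appear in Torgersen (1991).

These comparisons are static. A pension fund holds few assets but trades them many times, so its attainable payoffs form a space of arbitrarily large dimension. Kreps (1982) and Duffie and Huang (1985) showed that repeated trading in a few securities can do the work of many. One might therefore expect that a signal which is better for a few assets at every horizon is better for all assets. We show that this is true for two hidden states and false in general.

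Our findings are as follows. Short selling is allowed except where stated.

(i) One signal gives at least as good a frontier as another in every market if and only if an explicit semidefinite system is feasible (Theorem 4.1). A solution converts strategies for one signal into strategies for the other, using no knowledge of returns, salary or transition probabilities. The static core of this result is a classical counterpart of the signed-lift theorem above, and we do not claim that idea as new.

(ii) Fix a sufficiently large number of hidden states. For every $L$, one signal can be at least as good as another in all $L$-asset markets at all horizons, and yet be strictly worse in a one-period market with $\kappa L$ assets (Theorem 4.2). Neither the number of states nor $\kappa$ depends on $L$. This is the main result.

(iii) With two hidden states, all these rankings equal the less noisy order. With three, the one-period rankings are different for every $L$. If short selling is prohibited, the ranking over all markets is Blackwell's (Section 5).

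The proof of (ii) combines several known tools. We orthogonalize trading gains as in mean–variance hedging (Gouriéroux et al., 1998; Černý and Kallsen, 2007). A martingale inequality in the spirit of Pisier (1975) then gives a bound that does not depend on the horizon. A market violating this bound is built from expanding families of matrices (Kassabov, 2007; Harrow, 2008). We recover these matrices from the market's value function by an argument that resembles self-testing (Mayers and Yao, 2004).

Section 2 sets out the model, and Section 3 reduces the comparison to quadratic problems. Section 4 contains the main theorems. Special cases and a numerical example follow in Sections 5 and 6, and Section 7 concludes.

## 2. Model formulation

### 2.1. Hidden Markov model

The unobservable state $U_t$, $t=0,\dots,T-1$, is a Markov chain on $\{1,\dots,n\}$, possibly with time-varying transitions. Public information is a filtration $(\mathcal P_t)$.

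A *market with $L$ assets* has a reference asset with gross return $r_t^0$, which may be risky, and $L$ further assets with excess return vector $P_t$. Both $r_t^0$ and $P_t$ are $\mathcal P_{t+1}$-measurable. The salary $s_t$ and the contribution rate $c_t$ are $\mathcal P_t$-measurable. The joint law of these variables and the chain is otherwise arbitrary. The horizon is part of the market, and redundant assets are allowed.

An *information matrix* $\Delta$ is an $n\times m_\Delta$ stochastic matrix with no zero column. We write $\Delta_i$ for its rows and $\Delta_{\cdot j}$ for its columns. A manager using $\Delta$ receives signals $O_0,\dots,O_{T-1}$. Given the whole market, they are independent, and $O_t=j$ with probability $\Delta(U_t,j)$. A prime denotes transposition.

### 2.2. Wealth process and comparison of signals

If the vector of amounts $\pi_t$ is held in the $L$ assets, then
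$$W_{t+1}=r_t^0(W_t+c_ts_t)+P_t'\pi_t .$$
Put $R_t=r_t^0\cdots r_{T-1}^0$ and $R_T=1$. Then
$$W_T=H_0+\sum_{t<T}\pi_t'P_tR_{t+1},\qquad H_0=W_0R_0+\sum_{t<T}c_ts_tR_t. \tag{1}$$
We assume that $H_0$, $R_t$ and $P_tR_{t+1}$ are square integrable. A strategy is *admissible* if $\pi_t$ is measurable with respect to $\mathcal P_t\vee\sigma(O_0,\dots,O_t)$ and each term $\pi_t'P_tR_{t+1}$ is square integrable. The frontier is
$$v_\Delta(\zeta)=\inf\{\operatorname{Var}W_T:\ \pi\text{ admissible},\ \mathrm EW_T=\zeta\},$$
where $\inf\emptyset=\infty$.

**Definition 2.1.** We write $\Delta\succeq_L\Gamma$ if $v_\Delta(\zeta)\le v_\Gamma(\zeta)$ for every $\zeta$, in every market with $L$ assets and any horizon.

**Remark 2.1.** The wealth equation is that of Zhang et al. (2018). An observable state that moves returns or contributions, as theirs may, belongs here to $\mathcal P_t$, so that both managers face the same market. Our managers also learn from past returns and salaries.

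## 3. The quadratic problems behind the frontier

A *system* consists of bounded positive semidefinite operators $A_1,\dots,A_n$ with invertible sum, and vectors $x_1,\dots,x_n$, in a real Hilbert space. Put $A(z)=\sum_iz_iA_i$ and $x(z)=\sum_iz_ix_i$. The *function of the system* is
$$\varphi(z)=\langle x(z),A(z)^{-1}x(z)\rangle=\max_\pi\{2\langle x(z),\pi\rangle-\langle\pi,A(z)\pi\rangle\},\qquad z\in(0,\infty)^n .$$
The system is *normalized* if $\sum_iA_i=I$ and $\sum_ix_i=0$. It is *definite of size $d$* if the space is $\mathbb R^d$ and every $A_i$ is positive definite. In that case $\varphi$ is defined at every nonzero $z\ge0$.

For a function $f$ that is homogeneous of degree one, put $f[\Delta]=\sum_jf(\Delta_{\cdot j})$. If $f$ is linear, $f[\Delta]$ does not depend on $\Delta$.

Call a market *i.i.d.* if the pairs $(U_t,P_t)$ are independent and identically distributed, $r_t^0=1$, contributions are deterministic, and public information consists of past returns. We say that $\Gamma$ *beats $\Delta$ with $d$ assets* if there are an i.i.d. market with $d$ assets and a number $\theta>1$ such that
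$$0<v_\Gamma(\zeta)<\infty,\qquad v_\Delta(\zeta)\ge\theta^{T}v_\Gamma(\zeta)\qquad\text{for all }T\ge1,\ \zeta\ne H_0 .$$

**Lemma 3.1.** *If $\varphi[\Delta]<\varphi[\Gamma]$ for a definite system of size $d$, then $\Gamma$ beats $\Delta$ with $d$ assets.*

**Proof.** Let $U_t$ be uniform. Given $U_t=i$, let $P_t$ have mean $\varepsilon x_i$ and second moment $A_i$. Here $\varepsilon>0$ is so small that each $A_i-\varepsilon^2x_ix_i'$ is positive definite. Then
$$\min_{\pi(\cdot)}\mathrm E(1-\pi(O_t)'P_t)^2=1-\beta_\Delta>0,\qquad \beta_\Delta=\varepsilon^2\varphi[\Delta]/n .$$
Let $G=W_T-H_0$. Independence and backward induction give $\min\mathrm E(1-G)^2=(1-\beta_\Delta)^T=:\ell_\Delta$. The gains form a linear space, so $\sup(\mathrm EG)^2/\mathrm EG^2=1-\ell_\Delta$. Hence
$$v_\Delta(\zeta)=(\zeta-H_0)^2\,\frac{\ell_\Delta}{1-\ell_\Delta},\qquad\zeta\neq H_0.$$
The same formula holds for $\Gamma$, and $\theta=(1-\beta_\Delta)/(1-\beta_\Gamma)$ works. ∎

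We next describe the problem a manager faces just after receiving a signal. An *$L$-asset hedging problem* has the following data:

- a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, where $\mathcal F_T$ is the full $\sigma$-field and $\mathcal F_0$ need not be trivial;
- $\mathcal F_{t+1}$-measurable returns $r_t^0$ and $P_t\in\mathbb R^L$, integrable as in Section 2;
- a random state $U\in\{1,\dots,n\}$ and a claim $H\in L^2$.

Let $\mathcal G$ be the closure in $L^2$ of the gains $\sum_t\pi_t'P_tR_{t+1}$, with $\pi_t$ being $\mathcal F_t$-measurable and each term in $L^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. The value function is
$$V(z)=\inf_{G\in\mathcal G}\mathrm E[z_U(H-G)^2],\qquad z\in(0,\infty)^n.$$
We may replace $H$ by $H-\Pi H$. Then
$$A_iG=\Pi(1_{\{U=i\}}G),\qquad x_i=\Pi(1_{\{U=i\}}H) \tag{2}$$
is a normalized system on $\mathcal G$, and $V(z)=\mathrm E[z_UH^2]-\varphi(z)$.

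Let $\mathcal C_L$ consist of the functions $-V+\ell$, where $V$ is such a value function and $\ell$ is linear. This is a convex cone. Indeed, claims can be rescaled, and two problems can be mixed by an $\mathcal F_0$-measurable coin after padding the shorter one with idle periods. The cone is also stable under the substitution $z\mapsto(w_iz_i)_i$ with $w_i>0$, by the change of measure with density $w_U/\mathrm Ew_U$. Both properties hold as well for the subcone $\mathcal C_L^1$ obtained from problems with $T=1$.

**Lemma 3.2.** *Let $\Delta$ and $\Gamma$ have positive entries. If $f[\Delta]\ge f[\Gamma]$ for all $f\in\mathcal C_L$, then $\Delta\succeq_L\Gamma$. If this holds for all $f\in\mathcal C_L^1$, then $v_\Delta\le v_\Gamma$ in all one-period markets with $L$ assets.*

**Proof.** Fix a market and a number $\gamma$. Let manager $t$ use $\Delta$ before date $t$ and $\Gamma$ from date $t$ on. Managers $t$ and $t+1$ differ only at date $t$.

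Take an admissible strategy of manager $t$. Form a hedging problem on the dates $t,\dots,T$ with $U=U_t$ and
$$H=\gamma-H_0-\sum_{u<t}\pi_u'P_uR_{u+1}.$$
Its information at a date $u<T$ consists of $\mathcal P_u$ and all signals up to $u$ except $O_t$. Each value $j$ of $O_t$ selects a continuation gain $G_j$, which lies in $\mathcal G$ because $\Gamma$ is positive. Therefore
$$\mathrm E(W_T-\gamma)^2=\sum_j\mathrm E[\Gamma(U,j)(H-G_j)^2]\ge V[\Gamma]\ge V[\Delta].$$
Manager $t+1$ can come arbitrarily close to $V[\Delta]$ by keeping the trades before date $t$ and optimizing the rest. By induction on $t$, the quantity $\inf\mathrm E(W_T-\gamma)^2$ is no larger under $\Delta$ than under $\Gamma$.

It remains to use the Lagrange formula
$$v(\zeta)=\sup_\gamma\{\inf\mathrm E(W_T-\gamma)^2-(\zeta-\gamma)^2\}.$$
This is immediate if all strategies have the same mean. Otherwise $v$ is finite and convex, and the supremum is attained when $2(\gamma-\zeta)$ is a subgradient of $v$ at $\zeta$. ∎

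We take limits of systems by ultraproducts. Fix a free ultrafilter on $\mathbb N$. The ultraproduct of a sequence of Hilbert spaces consists of the bounded sequences of vectors, with the limiting inner product, modulo null sequences. Uniformly bounded operators act on it term by term.

**Lemma 3.3.** *Let $\mathcal C$ be $\mathcal C_L$ or $\mathcal C_L^1$, and let $\psi$ be the function of a normalized system on $\mathbb R^d$. At least one of the following holds.*

*(a) There are positive information matrices $\Delta,\Gamma$ such that $f[\Delta]\ge f[\Gamma]$ for all $f\in\mathcal C$, while $\varphi[\Delta]<\varphi[\Gamma]$ for some definite system of size $d$.*

*(b) Some sequence of the hedging problems defining $\mathcal C$ has bounded vectors $x_i$, and the ultraproduct of its systems (2) has function $\psi$.*

**Proof.** Restrict all functions to positive rational vectors, and use the topology of pointwise convergence. It is metrizable and locally convex.

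Suppose that $\psi$ is outside the closure of $\mathcal C$. Separation gives a finitely supported signed measure $\lambda$ with $\lambda(f)\ge0$ on $\mathcal C$ and $\lambda(\psi)<0$. The cone contains all linear functions, so
$$w:=\sum_z\lambda^+(z)z=\sum_z\lambda^-(z)z\in(0,\infty)^n .$$
Give $\Delta$ the nonzero columns $\lambda^+(z)(z_i/w_i)_i$, and give $\Gamma$ the nonzero columns $\lambda^-(z)(z_i/w_i)_i$. Homogeneity and stability under rescaling give $f[\Delta]\ge f[\Gamma]$ on $\mathcal C$.

Now multiply the $i$th matrix and vector of the system of $\psi$ by $w_i$. The resulting function satisfies $\varphi[\Delta]-\varphi[\Gamma]=\lambda(\psi)<0$. Adding a small multiple of $I$ to each matrix preserves this inequality, and (a) follows.

Otherwise $\varphi_k+\ell_k\to\psi$, where $\varphi_k$ comes from (2) and $\ell_k$ is linear. Let $h$ be half the $i$th unit vector. Since $\varphi_k(\mathbf1)=0$, the sums $\varphi_k(\mathbf1+h)+\varphi_k(\mathbf1-h)$ converge. They are at least $|x_i^{(k)}|^2/6$, so the vectors are bounded. Hence the $\ell_k$ are bounded too.

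The function of the ultraproduct thus differs from $\psi$ by a linear function, first at rational points and then everywhere by continuity. Both functions have zero value and zero gradient at $\mathbf1$, so they are equal. ∎

## 4. The comparison of efficient frontiers

We first allow any number of assets.

**Theorem 4.1.** *For information matrices $\Delta$ and $\Gamma$ on $n$ states, the following are equivalent.*

*(a) $\Delta\succeq_L\Gamma$ for every $L$.*

*(b) $v_\Delta\le v_\Gamma$ in every one-period market with $m_\Gamma$ assets.*

*(c) $\varphi[\Delta]\ge\varphi[\Gamma]$ for every definite system of size $m_\Gamma$.*

*(d) There is a real $m_\Delta\times m_\Gamma$ matrix $K$ such that*
$$\Delta K=\Gamma,\qquad K'\operatorname{diag}(\Delta_i)K\preceq\operatorname{diag}(\Gamma_i)\quad(i=1,\dots,n). \tag{3}$$

*If these conditions fail, then $\Gamma$ beats $\Delta$ with $m_\Gamma$ assets.*

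**Proof.** See Appendix A.

In (3), $\preceq$ is the positive semidefinite order. By a Schur complement, (3) is a linear matrix inequality in $K$. Every garbling satisfies it by Jensen's inequality, but $K$ may also have negative entries. We call a solution a *signed garbling*.

We now fix $L$ and construct a one-period problem that no $L$-asset market can imitate. Let $\|\cdot\|_p$ denote the Schatten norm, so that $\|\cdot\|_1$ is the sum of the singular values and $\|\cdot\|_2$ is the Frobenius norm.

**Lemma 4.1.** *There are absolute integers $N\ge3$ and $\kappa>60\ln N$ with the following property. For every $L$ there are orthogonal $L\times L$ matrices $Z_{ij}$, $i\le N$, $j\le\kappa$, such that the matrices $M_i=[Z_{i1}\ \cdots\ Z_{i\kappa}]$ satisfy*
$$\frac1N\sum_iM_i'M_i=I,\qquad \frac1N\sum_i\|M_i\sigma\|_1\ge\frac12\operatorname{tr}\sigma \tag{4}$$
*for every positive semidefinite $\kappa L\times\kappa L$ matrix $\sigma$ of rank at most $L$.*

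**Proof.** See Appendix B.

Put $n_0=N+2\kappa$. Label the states $i=1,\dots,N$ and $j+,j-$ for $j=1,\dots,\kappa$. View $\mathbb R^{\kappa L}$ as $\kappa$ blocks of size $L$. Let $X$ be a diagonal $L\times L$ matrix with distinct entries in $(0,1/2)$. Define a system $(a,x)$ by
$$a_i=\frac{M_i'M_i}{2N},\quad x_i=0;\qquad a_{j+}=X,\quad a_{j-}=\tfrac12I-X,\quad x_{j\pm}=\pm\mathbf1 . \tag{5}$$
The objects indexed by $j\pm$ are placed on block $j$ and vanish elsewhere. If $n>n_0$, the other states get zero matrices and vectors. This system is normalized. Let $\psi$ be its function.

The states $j\pm$ make the matrices $a_i$ recoverable from $\psi$.

**Lemma 4.2.** *If a normalized system $(\tilde A,\tilde x)$ on a Hilbert space has function $\psi$, then there is a linear isometry $J$ of $\mathbb R^{\kappa L}$ into that space with $\tilde A_iJ=Ja_i$ for $i=1,\dots,N$.*

**Proof.** See Appendix C.

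Trading in $L$ assets cannot reproduce these matrices, even approximately.

**Lemma 4.3.** *There is no sequence of $L$-asset hedging problems, with arbitrary horizons, and linear maps $J_k:\mathbb R^{\kappa L}\to\mathcal G^{(k)}$ such that*
$$J_k^*J_k\to I,\qquad A_i^{(k)}J_k-J_ka_i\to0\quad(i=1,\dots,N).$$

**Proof.** See Appendix D.

**Theorem 4.2.** *Let $n_0$ and $\kappa$ be the absolute constants above. For every $n\ge n_0$ and every $L\ge1$, there are positive information matrices $\Delta,\Gamma$ on $n$ states such that:*

*(a) $\Delta\succeq_L\Gamma$;*

*(b) $\Delta$ beats $\Gamma$ with one asset;*

*(c) $\Gamma$ beats $\Delta$ with $\kappa L$ assets.*

**Proof.** Apply Lemma 3.3 to $\mathcal C_L$ and $\psi$. In its second alternative, Lemma 4.2 gives an isometry into the ultraproduct. Choose representing sequences for the images of a basis, and pass to a subsequence. This gives maps $J_k$ that contradict Lemma 4.3. So the first alternative holds, and Lemmas 3.2 and 3.1 give (a) and (c).

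For (b), consider $\varphi_p(z)=(\mathbf1'z)^2/p'z$ with $p\in(0,\infty)^n$. This is the function of a definite system of size one. By (a) and Lemma 3.1, $\varphi_p[\Delta]\ge\varphi_p[\Gamma]$.

Associate with $\Delta$ the measure that puts mass $\mathbf1'\Delta_{\cdot j}$ at the point $\Delta_{\cdot j}/\mathbf1'\Delta_{\cdot j}$, and do the same for $\Gamma$. If equality held for every $p$, differentiation at $p=\mathbf1$ would show that these finitely supported measures have the same moments. They would coincide, contradicting the strict inequality in Lemma 3.3(a). Hence $\varphi_p[\Delta]>\varphi_p[\Gamma]$ for some $p$, and Lemma 3.1 gives (b). ∎

A fund confined to $L$ assets therefore never has a reason to choose $\Gamma$, whatever its horizon or salary process. A fund with $\kappa L$ assets that makes the same choice may carry exponentially more variance than necessary.

**Remark 4.1.** The constant $n_0$ is very large, and we have not optimized it. The signals come from a separation argument. They are not explicit, and their numbers of values may depend on $L$.

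## 5. Some special cases

### 5.1. The case of two hidden states

**Theorem 5.1.** *Let $n=2$. Then $\Delta\succeq_L\Gamma$ for every $L$ if and only if $v_\Delta\le v_\Gamma$ in all one-period markets with one asset. This holds if and only if*
$$\sum_j\frac{(\Delta_{1j}-\Delta_{2j})^2}{p\Delta_{1j}+(1-p)\Delta_{2j}}\ \ge\ \sum_j\frac{(\Gamma_{1j}-\Gamma_{2j})^2}{p\Gamma_{1j}+(1-p)\Gamma_{2j}}\qquad(0<p<1). \tag{6}$$

**Proof.** One-period dominance with one asset implies (6) by Lemma 3.1. Conversely, two positive definite matrices can be diagonalized by a common congruence. The function of any definite system is therefore a sum of functions of size one. In size one, write $x(z)=\alpha A(z)+\beta(z_1-z_2)$. Then $\varphi(z)$ equals $\beta^2(z_1-z_2)^2/A(z)$ plus a linear function. So (6) implies Theorem 4.1(c). ∎

By Theorem 1 of Makur and Polyanskiy (2018), condition (6) says that $\Delta$ is less noisy than $\Gamma$. For a positive matrix put $\chi_i(\Delta)=\sum_j(\Delta_{1j}-\Delta_{2j})^2/\Delta_{ij}$.

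**Corollary 5.1.** *Let $n=2$, let both matrices be positive, and let $\Delta$ be $2\times2$ and invertible. Then $\Delta\succeq_L\Gamma$ for all $L$ if and only if $\chi_i(\Delta)\ge\chi_i(\Gamma)$ for $i=1,2$.*

**Proof.** For necessity, let $p$ tend to $1$ and to $0$ in (6). For sufficiency, take $K=\Delta^{-1}\Gamma$. For a vector $b$, put $\mu_i=\Gamma_ib$. Under $\Delta_i$, the function $Kb$ has mean $\mu_i$ and variance $(\mu_1-\mu_2)^2/\chi_i(\Delta)$. The Cauchy–Schwarz inequality gives $(\mu_1-\mu_2)^2\le\chi_i(\Gamma)\operatorname{Var}_{\Gamma_i}b$. Hence (3) holds. ∎

### 5.2. The case of three hidden states and one period

**Theorem 5.2.** *Let $n=3$. For every $L$ there are positive information matrices such that $v_\Delta\le v_\Gamma$ in all one-period markets with $L$ assets, while $\Gamma$ beats $\Delta$ with $L+1$ assets.*

**Proof.** See Appendix E.

### 5.3. The case without short selling

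**Theorem 5.3.** *Suppose that strategies must satisfy $\pi_t\ge0$. Then $v_\Delta\le v_\Gamma$ in all markets, with any number of assets, if and only if $\Gamma=\Delta K$ for a stochastic matrix $K$.*

**Proof.** A stochastic $K$ with $\Delta K=\Gamma$ satisfies (3), and the conversion rule (A.1) then preserves nonnegativity.

If there is no such $K$, Blackwell's theorem gives vectors $u_i\in\mathbb R^d$ such that $f[\Delta]<f[\Gamma]$ for $f(z)=\max_l\sum_iz_iu_{il}$. Take one period, a uniform state, $r_0^0=1$, a constant $H_0$ and trivial $\mathcal P_0$. Let $P_0=\xi\mathbf1+\varepsilon u_{U_0}$, where $\xi$ is independent of the state, $\mathrm E\xi=1$ and $\mathrm E\xi^2=2$.

Write each portfolio as a nonnegative multiple of a probability vector, and optimize the multiple first. This gives
$$\beta_\Delta:=\sup_{\pi\ge0}(2\mathrm EG-\mathrm EG^2)=\frac12+\frac{\varepsilon f[\Delta]}{2n}+O(\varepsilon^2).$$
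The gains form a cone, so $v_\Delta(\zeta)=(\zeta-H_0)^2(1-\beta_\Delta)/\beta_\Delta$ for $\zeta>H_0$. For small $\varepsilon>0$ this exceeds $v_\Gamma(\zeta)$. ∎

## 6. Numerical analysis

Zhang et al. (2018) estimated four $2\times2$ information matrices from Shanghai index data, which we denote by $\Delta^{(1)},\dots,\Delta^{(4)}$. We compare them with a hypothetical alarm $\Gamma$ that sounds with probability $0.01$ in state 1 and $0.05$ in state 2.

**Table 1.** The indices of Corollary 5.1.

| Signal | First column | $\chi_1$ | $\chi_2$ | Range of likelihood ratios (state 2 to state 1) |
|---|---|---|---|---|
| $\Delta^{(3)}$ | (0.3246, 0.6925) | 0.617 | 0.636 | [0.46, 2.13] |
| $\Delta^{(1)}$ | (0.5680, 0.3273) | 0.236 | 0.263 | [0.58, 1.56] |
| $\Gamma$ | (0.0100, 0.0500) | 0.162 | 0.034 | [0.96, 5.00] |
| $\Delta^{(2)}$ | (0.5737, 0.4855) | 0.032 | 0.031 | [0.85, 1.21] |
| $\Delta^{(4)}$ | (0.6298, 0.5637) | 0.019 | 0.018 | [0.90, 1.18] |

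Both indices decrease down the table. With short selling, each signal is therefore at least as good as those below it, in every market and at every horizon.

Garbling cannot enlarge the range of likelihood ratios, so the alarm is Blackwell-incomparable with each of the other four signals. By Theorem 5.3, long-only funds can disagree about it.

The signed garbling from $\Delta^{(1)}$ to $\Gamma$ is
$$K\approx\begin{pmatrix}-0.062&1.062\\ 0.104&0.896\end{pmatrix}.$$
After the first outlook, the fund holds $1.062$ times the no-alarm portfolio and sells $0.062$ times the alarm portfolio.

## 7. Conclusion

With short selling and any number of assets, signed garblings describe exactly when one signal improves the mean–variance frontier of a DC fund. In a bull and bear model the ranking does not depend on the number of assets. With $n_0$ or more hidden states it keeps changing as assets are added, even when every horizon is allowed. We have not determined the smallest number of states for which this happens. It is at least three, and for three states we have proved only the one-period statement.

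## Appendix A. Proof of Theorem 4.1

Clearly (a) implies (b). Lemma 3.1 shows that (b) implies (c), and it also gives the last assertion.

*(c) implies (d).* Let $\mathcal S$ be the set of families $(K'\Delta_i',S_i)_{i\le n}$, where $K$ is real and $S_i$ is symmetric with $K'\operatorname{diag}(\Delta_i)K\preceq S_i$. This set is convex. It is closed, because $\Delta$ has no zero column and so a bound on the $S_i$ bounds $K$.

If (d) fails, then $(\Gamma_i',\operatorname{diag}\Gamma_i)_i\notin\mathcal S$. Strict separation gives vectors $x_i$ and symmetric matrices $A_i$ with
$$\sup_{\mathcal S}\sum_i\big(2x_i'K'\Delta_i'-\operatorname{tr}(A_iS_i)\big)<\sum_i\big(2x_i'\Gamma_i'-\operatorname{tr}(A_i\operatorname{diag}\Gamma_i)\big).$$
The supremum is finite, so each $A_i$ is positive semidefinite. Adding a small multiple of $I$ to each $A_i$ does not increase the left side and keeps the inequality strict. We may thus assume that the system is definite.

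Regard row $j$ of $K$ as the portfolio chosen on signal $j$. The left side is then $\varphi[\Delta]$. The right side is the payoff under $\Gamma$ from choosing the $j$th unit vector on signal $j$, so it is at most $\varphi[\Gamma]$. This contradicts (c).

*(d) implies (a).* By (3), $K$ is a mean-preserving contraction from $L^2(\Gamma_i)$ to $L^2(\Delta_i)$ for every $i$. In particular, $K\mathbf1$ has mean one and second moment at most one under each $\Delta_i$. Hence $K\mathbf1=\mathbf1$.

Write a $\Gamma$-strategy as $\pi_t(k_0,\dots,k_t)$, a $\mathcal P_t$-measurable vector for each signal history. Define
$$\tilde\pi_t(j_0,\dots,j_t)=\sum_{k_0,\dots,k_t}K_{j_0k_0}\cdots K_{j_tk_t}\,\pi_t(k_0,\dots,k_t). \tag{A.1}$$

Condition on the whole market. The map $K^{\otimes T}$ is a mean-preserving contraction from $L^2(\bigotimes_t\Gamma_{U_t})$ to $L^2(\bigotimes_t\Delta_{U_t})$. Since $K\mathbf1=\mathbf1$, it fixes $H_0$ and sends each trading term of (1) to the corresponding term for $\tilde\pi$. Taking expectations shows that $\tilde\pi$ is admissible. It also shows that terminal wealth under $\tilde\pi$ has the same mean and no larger second moment. ∎

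## Appendix B. Proof of Lemma 4.1

Kassabov (2007) proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form a family of expanders. Add inverses and enough copies of the identity. We obtain absolute constants $b\in\mathbb N$ and $0<\lambda<1$, and a list of $2^b$ elements in each symmetric group, with the following property. In every finite-dimensional orthogonal representation, the average of the list has norm at most $\lambda$ on the orthogonal complement of the invariant vectors.

Given $\kappa\ge2$, choose $\ell=O(\ln\kappa)$ such that $\lambda^{2\ell}\le1/\kappa$ and $q:=2^{b\ell+1}\ge\kappa$. Put $N=q^4$. Since $\ln N=O(\ln\kappa)$, we can fix $\kappa$ with $\kappa>60\ln N$. None of these choices involves $L$.

Use the standard representation of the symmetric group on $L+1$ letters. It has dimension $L$, and only scalar matrices commute with it. Let $Z$ be the product of $\ell$ independent uniform elements of the list, multiplied by an independent random sign. Applying the norm bound to the action by conjugation gives
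$$\|\mathrm E\,Z\tau Z'\|_2^2\le\frac{(\operatorname{tr}\tau)^2}{L}+\frac{\|\tau\|_2^2}{\kappa} \tag{B.1}$$
for all $L\times L$ matrices $\tau$.

The random matrix $Z$ is a function of a uniform element of the field $\mathbb F_q$. Let $i$ range over the $N$ polynomials of degree at most three over $\mathbb F_q$. Fix distinct points $t_1,\dots,t_\kappa\in\mathbb F_q$, and put $Z_{ij}=Z(i(t_j))$. For uniform $i$, the matrices $Z_j=Z_{ij}$ are four-wise independent, and $Z_j$ has the same law as $-Z_j$. Writing $M=M_i$, we get $\mathrm EM'M=I$.

For a symmetric block matrix $\tau=(\tau_{jk})$,
$$M\tau M'=\sum_jZ_j\tau_{jj}Z_j'+\sum_{j<k}\big(Z_j\tau_{jk}Z_k'+Z_k\tau_{kj}Z_j'\big).$$
By independence and sign symmetry, the first sum and the individual terms of the second are mutually orthogonal in mean square. The second sum contributes at most $2\sum_{j\ne k}\|\tau_{jk}\|_2^2$.

The first sum has variance at most $\sum_j\|\tau_{jj}\|_2^2$. Apply (B.1) to $\sum_j\tau_{jj}$. The squared norm of the mean of the first sum is then at most $(\operatorname{tr}\tau)^2/L+\sum_j\|\tau_{jj}\|_2^2$. Consequently, if $\tau$ has rank at most $L$,
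$$\mathrm E\|M\tau M'\|_2^2\le2\|\tau\|_2^2+\frac{(\operatorname{tr}\tau)^2}{L}\le3\|\tau\|_2^2. \tag{B.2}$$

Let $\sigma$ be as in the lemma. Put $\alpha=\|M\sigma\|_1$, $\beta=\|M\sigma^{1/2}\|_2$ and $\gamma=\|M\sigma^{1/4}\|_4$. Hölder's inequality for singular values, which is valid for all positive exponents, gives
$$\beta^2\le\|M\sigma^{3/4}\|_{4/3}\,\gamma,\qquad \|M\sigma^{3/4}\|_{4/3}^2=\|(M\sigma)(M\sigma^{1/2})'\|_{2/3}\le\alpha\beta .$$
Hence $\beta^2\le\alpha^{2/3}\gamma^{4/3}$. We have $\mathrm E\beta^2=\operatorname{tr}\sigma$, and (B.2) with $\tau=\sigma^{1/2}$ gives $\mathrm E\gamma^4\le3\operatorname{tr}\sigma$. Therefore
$$\operatorname{tr}\sigma\le(\mathrm E\alpha)^{2/3}(3\operatorname{tr}\sigma)^{1/3}.$$
So $\mathrm E\alpha\ge\operatorname{tr}\sigma/\sqrt3$, which implies (4). ∎

## Appendix C. Proof of Lemma 4.2

For any system, put $g=A(z)^{-1}x(z)$. Differentiation with respect to the coordinate of a state $c$ gives
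$$\partial_c\varphi=2\langle x_c,g\rangle-\langle g,A_cg\rangle,\qquad \partial_c^2\varphi=2\langle x_c-A_cg,\,A(z)^{-1}(x_c-A_cg)\rangle. \tag{C.1}$$
We write $g$ and $\tilde g$ for this vector in the two systems.

A normalized system satisfies $\varphi(\mathbf1+h)=|x(h)|^2+O(|h|^3)$. The families $\tilde x$ and $x$ thus have the same Gram matrix. In particular, $\tilde x_i=0$ for $i\le N$, and $\tilde x_{j-}=-\tilde x_{j+}$.

We work at points $z$ with $z_{j+}=1+\theta_j$, where the $\theta_j$ are small, and with all other coordinates equal to one. Block $j$ of $g$ is then
$$g_j(\theta_j)=\theta_j(I+\theta_jX)^{-1}\mathbf1 .$$
As $\theta_j$ varies these vectors span $\mathbb R^L$, because their coordinates have distinct poles.

*Step 1: construction of $J$.* Let only $\theta_j$ be nonzero. Expanding the two functions in powers of $\theta_j$ gives
$$\langle\tilde x_{j+},\tilde A_{j+}^m\tilde x_{j+}\rangle=\mathbf1'X^m\mathbf1\qquad(m\ge0).$$
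Hence $f(X)\mathbf1\mapsto f(\tilde A_{j+})\tilde x_{j+}$, for polynomials $f$, defines an isometry $J_j$ on $\mathbb R^L$. It satisfies $\tilde A_{j+}J_j=J_jX$ and $\tilde g=J_jg_j$.

For $k\ne j$, add the first derivatives (C.1) for the states $k+$ and $k-$. This gives $\langle\tilde g,(\tilde A_{k+}+\tilde A_{k-})\tilde g\rangle=0$. By positivity, $\tilde A_{k+}J_j=0$. Since $J_k=\tilde A_{k+}J_kX^{-1}$, the ranges of the $J_j$ are mutually orthogonal.

So $J=[J_1\ \cdots\ J_\kappa]$ is an isometry with $\tilde A_{j+}J=Ja_{j+}$ for all $j$. For all small $\theta$ it follows that $\tilde g=Jg$, and that the range of $J$ reduces $\tilde A(z)$.

*Step 2: the compression of $\tilde A_i$.* Fix $i\le N$ and put $C=J^*\tilde A_iJ-a_i$. By (C.1), $g'Cg=0$ for all small $\theta$. With only $\theta_j$ nonzero, this says that the rational function $g_j'C_{jj}g_j$ vanishes identically. Its double poles show that $C_{jj}$ has zero diagonal. With two nonzero parameters, we then obtain $C_{jk}=0$ for $j\ne k$.

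Given $j$, choose $k\ne j$. Let $\Lambda:\mathbb R^L\to\mathbb R^{\kappa L}$ have block $Z_{ij}'$ in position $j$, block $-Z_{ik}'$ in position $k$, and zeros elsewhere. Then $M_i\Lambda=0$, so $a_i\Lambda=0$ and
$$\operatorname{tr}(\Lambda'J^*\tilde A_iJ\Lambda)=\operatorname{tr}C_{jj}+\operatorname{tr}C_{kk}=0 .$$
Positivity gives $J^*\tilde A_iJ\Lambda=0$, hence $C\Lambda=0$. Block $j$ of this equation gives $C_{jj}=0$. Thus $J^*\tilde A_iJ=a_i$.

*Step 3: invariance.* By Step 2, $\tilde A_iJg=Ja_ig+w$ with $w$ orthogonal to the range of $J$. Equality of the second derivatives (C.1) gives $\langle w,\tilde A(z)^{-1}w\rangle=0$, so $w=0$. The vectors $g$ span $\mathbb R^{\kappa L}$, and therefore $\tilde A_iJ=Ja_i$. ∎

## Appendix D. Proof of Lemma 4.3

Steps 1 and 2 concern a single hedging problem. Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_t]$.

*Step 1: an orthogonal decomposition of the gains.* Let $\mathcal G_t$ be the closed space of gains from trades at dates $t$ and later. It is stable under multiplication by bounded $\mathcal F_t$-measurable variables, so its orthogonal projection commutes with such multiplications.

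By backward induction we construct $\rho_t$ with $\mathrm E_t\rho_t^2\in\{0,1\}$, such that the component of $R_t$ orthogonal to $\mathcal G_t$ is an $\mathcal F_t$-measurable multiple of $\rho_t$. We start from $\rho_T=1$ and $\mathcal G_T=\{0\}$.

Consider the $L$ coordinates of $P_tR_{t+1}$, followed by $R_t=r_t^0R_{t+1}$. Their components orthogonal to $\mathcal G_{t+1}$ are $\mathcal F_{t+1}$-measurable multiples of $\rho_{t+1}$. This follows by localizing on the events $\{|P_t|+|r_t^0|\le m\}$. Apply the Gram–Schmidt process to these components, conditionally on $\mathcal F_t$ and with $0/0=0$. The result is
$$\eta_t=\xi_t\rho_{t+1}\in\mathbb R^L,\qquad \rho_t=b_t\rho_{t+1}.$$
Here $\xi_t$ and $b_t$ are $\mathcal F_{t+1}$-measurable, and we take them to be zero where $\mathrm E_{t+1}\rho_{t+1}^2=0$. Thus
$$\mathrm E_t[\xi_t\xi_t']\preceq I,\qquad\mathrm E_t[b_t\xi_t]=0,\qquad\mathrm E_tb_t^2=\mathrm E_t\rho_t^2\in\{0,1\}. \tag{D.1}$$
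Moreover,
$$\mathcal G_t=\mathcal G_{t+1}\oplus\{\vartheta'\eta_t:\vartheta\in L^2(\mathcal F_t;\mathbb R^L)\},$$
and $\rho_t$ has the required property. In particular, every square integrable random vector $Y$ satisfies
$$\mathrm E|\Pi Y|^2=\sum_t\mathrm E\,\|\mathrm E_t[Y\eta_t']\|_2^2, \tag{D.2}$$
where $\Pi$ acts coordinate by coordinate.

*Step 2: a bound that does not depend on the horizon.* Let $Y_1,\dots,Y_N$ be square integrable random vectors in $\mathbb R^L$, at most one of which is nonzero at each sample point. Put
$$m_{it}=\mathrm E_t[Y_i\rho_t],\qquad h_{it}=m_{i,t+1}-b_tm_{it}.$$
Then $m_{iT}=Y_i$ and $m_{it}=\mathrm E_t[b_tm_{i,t+1}]$. Also $m_{it}=0$ where $\mathrm E_tb_t^2=0$. By (D.1),
$$\mathrm E_t[b_th_{it}]=0,\qquad \mathrm E_t[Y_i\eta_t']=\mathrm E_t[h_{it}\xi_t']. \tag{D.3}$$

Let $p=1+1/\ln N$, and put $\Phi(y)=(\sum_i|y_i|^p)^{2/p}$ on $(\mathbb R^L)^N$. For $1<p\le2$, Ball et al. (1994) give the inequality
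$$\tfrac12\big(\|f+g\|_{L^p}^2+\|f-g\|_{L^p}^2\big)\ge\|f\|_{L^p}^2+(p-1)\|g\|_{L^p}^2 .$$
It applies to the norm $\Phi^{1/2}$, because Euclidean space embeds isometrically in $L^p$ through Gaussian variables. Hence $u\mapsto\Phi(y+uh)-(p-1)u^2\Phi(h)$ is convex, and
$$\Phi(y+h)\ge\Phi(y)+\langle\nabla\Phi(y),h\rangle+(p-1)\Phi(h).$$

Take $y=b_tm_t$ and $h=h_t$, where $m_t=(m_{it})_i$ and $h_t=(h_{it})_i$. Since $\nabla\Phi(b_tm_t)=b_t\nabla\Phi(m_t)$, the linear term has zero mean by (D.3). Thus
$$\mathrm E\Phi(m_{t+1})\ge\mathrm E\Phi(m_t)+(p-1)\mathrm E\Phi(h_t).$$
The $Y_i$ have disjoint supports, so $\Phi(m_T)=\sum_i|Y_i|^2$. Hölder's inequality gives $(\sum_i|h_i|)^2\le N^{2(p-1)/p}\Phi(h)\le e^2\Phi(h)$. Summing over $t$, we obtain
$$\sum_t\mathrm E\Big(\sum_i|h_{it}|\Big)^2\le e^2\ln N\;\mathrm E\sum_i|Y_i|^2. \tag{D.4}$$

*Step 3: the contradiction.* Suppose that the sequence in the lemma exists, and suppress the index $k$. Let $F$ be the random vector in $\mathbb R^{\kappa L}$ whose coordinates are the images under $J$ of the unit vectors. The hypotheses give
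$$\mathrm E[FF']\to I,\qquad\mathrm E[1_{\{U=i\}}FF']\to a_i,\qquad\Pi(1_{\{U=i\}}F)-a_iF\to0\ \text{ in }L^2 .$$
Put $Y_i=1_{\{U=i\}}M_iF$ for $i\le N$. Since $M_iM_i'=\kappa I$, it follows from (5) that
$$\mathrm E\sum_i|Y_i|^2\to\frac{\kappa^2L}{2},\qquad \Pi Y_i-\frac{\kappa}{2N}M_iF\to0\ \text{ in }L^2. \tag{D.5}$$

Let $S_t=\mathrm E_t[F\eta_t']$ and $B_{it}=\mathrm E_t[Y_i\eta_t']$. By (D.2),
$$\sum_t\mathrm E\|S_t\|_2^2\to\kappa L,\qquad\sum_t\mathrm E\Big\|B_{it}-\frac{\kappa}{2N}M_iS_t\Big\|_2^2\to0. \tag{D.6}$$
We estimate
$$\Sigma=\sum_t\sum_i\mathrm E\|B_{it}S_t'\|_1$$
in two ways.

The matrix $S_t$ has only $L$ columns, so (4) applies to $\sigma=S_tS_t'$. This is where the number of assets enters. Using (D.6), the inequality $\|BS'\|_1\le\|B\|_2\|S\|_2$ and the Cauchy–Schwarz inequality, we get
$$\Sigma\ge\frac\kappa4\sum_t\mathrm E\|S_t\|_2^2-o(1)=\frac{\kappa^2L}{4}-o(1).$$

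On the other hand, (D.3) gives $B_{it}S_t'=\mathrm E_t[h_{it}(S_t\xi_t)']$. Hence $\|B_{it}S_t'\|_1\le\mathrm E_t[\,|h_{it}|\,|S_t\xi_t|\,]$. By the Cauchy–Schwarz inequality, (D.1) and (D.4)–(D.6),
$$\Sigma^2\le\sum_t\mathrm E\Big(\sum_i|h_{it}|\Big)^2\cdot\sum_t\mathrm E\|S_t\|_2^2\le e^2\ln N\cdot\frac{\kappa^2L}{2}\cdot\kappa L+o(1).$$

The two estimates give $\kappa\le8e^2\ln N<60\ln N$, contrary to Lemma 4.1. ∎

## Appendix E. Proof of Theorem 5.2

Let $u\in\mathbb R^{L+1}$ be a unit vector with no zero coordinate. Let $X$ be diagonal of size $L+1$, with distinct entries in $(0,1/2)$. Consider the normalized system
$$a_1=X,\quad a_3=\tfrac12uu',\quad a_2=I-a_1-a_3,\qquad x_1=-x_2=u,\quad x_3=0 .$$
By Lemmas 3.1–3.3, it suffices to exclude alternative (b) of Lemma 3.3 for $\mathcal C_L^1$.

Suppose that an ultraproduct $(\tilde A,\tilde x)$ has the same function. As in Appendix C, $\tilde x_3=0$, and there is an isometry $J$ with $\tilde A_1J=JX$ and $Ju=\tilde x_1=:\tilde u$. At $z=(1+\theta,1,1)$ we have $g=\theta(I+\theta X)^{-1}u$ and $\tilde g=Jg$.

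Take $c=3$ in (C.1), divide by $\theta^2$, and let $\theta\to0$. This gives $\langle\tilde u,\tilde A_3\tilde u\rangle=1/2$ and $|\tilde A_3\tilde u|^2=1/4$. Hence $\tilde A_3\tilde u=\tilde u/2$, and the operator $\tilde A_3-\tilde u\tilde u^*/2$ is positive semidefinite. By the first identity in (C.1), its quadratic form vanishes on every $Jg$. The vectors $g$ span $\mathbb R^{L+1}$, so $\tilde A_3J=Ja_3$.

The matrices $a_1$ and $a_3$ generate the full matrix algebra of size $L+1$. This algebra is therefore a quotient of the algebra generated by $\tilde A_1$ and $\tilde A_3$.

In a one-period problem, use the notation of Appendix D. The operator $A_i$ sends $\vartheta'\eta_0$ to $(\mathrm E_0[1_{\{U=i\}}\eta_0\eta_0']\vartheta)'\eta_0$, so it acts by a random $L\times L$ matrix. By Amitsur and Levitzki (1950), the identity
$$\sum_{\tau}\operatorname{sgn}(\tau)\,y_{\tau(1)}\cdots y_{\tau(2L)}=0,$$
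summed over all permutations of $2L$ letters, holds for $L\times L$ matrices and fails for matrices of size $L+1$. It passes to ultraproducts and to quotients, which is a contradiction. ∎

## References

Amitsur, S.A., Levitzki, J., 1950. Minimal identities for algebras. Proc. Amer. Math. Soc. 1, 449–463.

Ball, K., Carlen, E.A., Lieb, E.H., 1994. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 463–482.

Blackwell, D., 1953. Equivalent comparisons of experiments. Ann. Math. Statist. 24, 265–272.

Çakmak, U., Özekici, S., 2006. Portfolio optimization in stochastic markets. Math. Methods Oper. Res. 63, 151–168.

Çanakoğlu, E., Özekici, S., 2011. Portfolio selection with imperfect information: A hidden Markov model. Appl. Stoch. Models Bus. Ind. 27, 95–114.

Černý, A., Kallsen, J., 2007. On the structure of general mean-variance hedging strategies. Ann. Probab. 35, 1479–1531.

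Duffie, D., Huang, C.-F., 1985. Implementing Arrow–Debreu equilibria by continuous trading of few long-lived securities. Econometrica 53, 1337–1356.

Elliott, R.J., Siu, T.K., Badescu, A., 2010. On mean-variance portfolio selection under a hidden Markovian regime-switching model. Econ. Modell. 27, 678–686.

Gouriéroux, C., Laurent, J.-P., Pham, H., 1998. Mean-variance hedging and numéraire. Math. Finance 8, 179–200.

Harrow, A.W., 2008. Quantum expanders from any classical Cayley graph expander. Quantum Inf. Comput. 8, 715–721.

Hirche, C., 2026. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706.

Hirche, C., Rouzé, C., Stilck França, D., 2022. On contraction coefficients, partial orders and approximation of capacities for quantum channels. Quantum 6, 862.

Kassabov, M., 2007. Symmetric groups and expander graphs. Invent. Math. 170, 327–354.

Körner, J., Marton, K., 1977. Comparison of two noisy channels. In: Topics in Information Theory. North-Holland, Amsterdam, pp. 411–423.

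Kreps, D.M., 1982. Multiperiod securities and the efficient allocation of risk: A comment on the Black–Scholes option pricing model. In: McCall, J.J. (Ed.), The Economics of Information and Uncertainty. University of Chicago Press, Chicago.

Li, D., Ng, W.L., 2000. Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. Math. Finance 10, 387–406.

Makur, A., Polyanskiy, Y., 2018. Comparison of channels: Criteria for domination by a symmetric channel. IEEE Trans. Inform. Theory 64, 5704–5725.

Mayers, D., Yao, A., 2004. Self testing quantum apparatus. Quantum Inf. Comput. 4, 273–286.

Pisier, G., 1975. Martingales with values in uniformly convex spaces. Israel J. Math. 20, 326–350.

Torgersen, E., 1991. Comparison of Statistical Experiments. Cambridge University Press, Cambridge.

Zhang, L., Zhang, H., Yao, H., 2018. Optimal investment management for a defined contribution pension fund under imperfect information. Insurance Math. Econom. 79, 210–224.
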